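# The Least Stable Halfspace: A Sharp Noise Sensitivity Bound for All Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The noise sensitivity of a classifier is the probability that its output changes when each feature is resampled with probability $\delta$. For halfspaces over independent features with arbitrary distributions, Blais, O'Donnell and Wimmer (2010) proved the bound $\frac54\sqrt\delta$, which underlies agnostic learning in this setting. We determine the exact worst case at all small noise rates. There is an absolute constant $\delta_0>0$ such that
$$\sup \mathrm{NS}_\delta(f)=\frac{\arccos(1-\delta)}{\pi}\approx 0.450\sqrt\delta,\qquad 0<\delta\le\delta_0,$$
where the supremum is over all dimensions, all product distributions, and all halfspaces.

- The right side is the Gaussian value, with no error term. The features may be discrete, skewed, sparse or heavy-tailed, and the weights are unrestricted.
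- The upper bound follows from an inequality for all bounded functions. That inequality also gives the best possible AUC for predicting a balanced label from a random $\delta$-fraction of independent features.
- Some restriction on $\delta$ is necessary. The formula fails for every $\delta\in(1/2,1)$.

We also answer a question of Peres (2004) about sign flips of mean-zero inputs. For i.i.d. inputs, his $O(\sqrt\epsilon)$ bound extends when the variance is finite, and it can fail completely when only the moments of order below two are finite.

## 1 IntroductionLet $x=(x_1,\dots,x_n)$ have independent coordinates, each taking values in an arbitrary probability space. A *halfspace* is a classifier
$$f(x)=\operatorname{sgn}\Big(\sum_{i=1}^n h_i(x_i)-t\Big),$$
where the $h_i$ are real measurable functions and $\operatorname{sgn}(0)=1$. This includes linear classifiers on numerical or one-hot encoded features.

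Let the random set $F\subseteq[n]$ contain each index independently with probability $\delta$. Obtain $y$ from $x$ by replacing $x_F$ with $x'_F$, where $x'$ is an independent copy of $x$. The noise sensitivity is
$$\mathrm{NS}_\delta(f)=P\big(f(x)\ne f(y)\big).$$
It measures robustness to corrupted features. It also controls approximation by low-degree polynomials, and hence the cost of learning by polynomial regression (Klivans et al., 2004; Kalai et al., 2008).

For the majority of $n$ uniform bits, the central limit theorem and Sheppard's formula show that $\mathrm{NS}_\delta$ converges to
$$\alpha_\delta=\frac{\arccos(1-\delta)}\pi=\frac2\pi\arcsin\sqrt{\delta/2}\ \ge\ \frac{\sqrt{2\delta}}\pi. \tag{1}$$
We study whether any halfspace, under any product distribution, can be more sensitive than this.

### 1.1 Peres's Theorem and Variants

On the uniform cube $\{-1,1\}^n$, resampling at rate $\delta$ is the same as flipping signs at rate $\epsilon=\delta/2$. Benjamini et al. (1999) proved an $O(\epsilon^{1/4})$ bound for halfspaces. Peres (2004) improved it to $O(\sqrt\epsilon)$, with asymptotic constant $\sqrt{2/\pi}$. His Remark 3 asks whether symmetry of the inputs can be replaced by a mean-zero assumption. His Remark 4 asks whether the constant can be lowered to the majority value $2/\pi$.

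For fixed odd $n\ge5$, majority need not be the least stable halfspace (Gopi, 2013). The refined conjecture is that the limit (1) is an upper bound on the cube. Kamath et al. (2026) state this conjecture and prove that majority is extremal for $\epsilon$ below about $4/n^2$. They also study the related erasure problem of O'Donnell and Wright (2012).

### 1.2 Arbitrary Product Distributions

Blais et al. (2010) extended Peres's argument to all product distributions and obtained $\mathrm{NS}_\delta(f)\le\frac54\sqrt\delta$. We know of no earlier sharp bound in this generality. Gaussian comparisons based on the invariance principle (Mossel et al., 2010) assume small influences and have an error term, so they do not give an exact inequality.

### 1.3 Product Distributions versus the Cube

We prove that (1) is the worst case under all product distributions for $\delta\le\delta_0$. The cube, and with it the constant in Peres's Remark 4, is one special case.

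The general statement is not obtained by reducing to the cube. Conditioning on the unordered pairs $\{x_i,x_i'\}$ does produce a halfspace on the cube, but its flip rate is $\delta$ instead of $\delta/2$, which loses a factor $\sqrt2$. General features also bring skewness and rare large values. Section 3.3 shows that sparse features violate (1) at large noise rates.

## 2 The Proposed One-Bin Analysis

Throughout, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We write $\beta=\sqrt{2/\pi}$ and $r=\sqrt\delta$, and $\|\cdot\|$ is the $L^2$ norm. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 The Reduction to One Bin

For an integrable variable $V$ with independent copy $V'$, define
$$G(V)=\tfrac12E|V-V'|=\int P(V\le s)P(V>s)\,ds.$$
This functional is shift invariant, subadditive, at most $E|V|$, and concave in the law of $V$. Also, $G(V)=E[VU]$, where $U$ is the rank of $V$ rescaled to be uniform on $(-1,1)$. Ties are broken with independent randomness.

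We view $F$ as one random bin of features. For a function $g$, write $g^F=E[g(x)\mid F,x_F]$, and put $M=f^F$.

**Lemma 1.** *Every halfspace satisfies $\mathrm{NS}_\delta(f)=E_F\,G(M\mid F)\le G(M)$.*

**Proof of Lemma 1:** Fix $F,x_F,x'_F$. The sums defining $f(x)$ and $f(y)$ differ by a constant, so $f(x)-f(y)$ has one sign as the other coordinates vary. Its conditional mean absolute value is therefore $|f^F(x)-f^F(x')|$. Averaging gives the equality, and concavity gives the inequality. ∎

This is our only use of the halfspace structure. We will bound $G(M)$ for every $f$ with values in $[-1,1]$.

### 2.2 The Choice of the Linear Statistic

Let $g=\sum_{A\subseteq[n]}g_A$ be the orthogonal (Hoeffding) decomposition; see O'Donnell (2014, Chapter 8). Then
$$g^F=\sum_{A\subseteq F}g_A,\qquad \|g^F\|^2=\sum_A\delta^{|A|}\|g_A\|^2. \tag{2}$$
Write $f_i=f_{\{i\}}$ and $f_{\ge2}=\sum_{|A|\ge2}f_A$. Given $\tau>0$, we take three steps.

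- **Truncate.** Let $b_i=E[f_i1_{|f_i|>\tau}]$, $\ell_i=f_i1_{|f_i|>\tau}-b_i$, and $g_i=f_i-\ell_i$. Since $Ef_i=0$, we have $|b_i|\le\tau$, $|g_i|\le2\tau$, and $E[g_i\ell_i]=b_i^2$. Put $\lambda=\sum_iE[|f_i|1_{|f_i|>\tau}]\le1/\tau$.
- **Normalize.** Let $a=(\sum_i\|g_i\|^2)^{1/2}\le1$, $X_i=g_i/a$, and $Y=\sum_iX_i$.
- **Aggregate the bin.** Let $\xi_i=1_{i\in F}X_i/r$ and $T=\sum_i\xi_i$.

Both $Y$ and $T$ have mean zero and variance one. Their fourth-moment parameters are
$$\kappa=\sum_iEX_i^4,\qquad \eta=\sum_iE\xi_i^4=\kappa/\delta.$$
Since $E[fY]=a+\sum_ib_i^2/a$,
$$a\le E[fY]\le a+\tau\lambda/a. \tag{3}$$
Let $\widetilde M=raT+(f_{\ge2})^F$, so that $M=Ef+\widetilde M+\sum_{i\in F}\ell_i$. By (2),
$$G(M)\le G(\widetilde M)+2\delta\lambda\le ra\,G(T)+\delta+2\delta\lambda. \tag{4}$$
If $a=0$, the term involving $T$ is omitted.

### 2.3 Comparison with Disjoint Bins

Peres's method splits the features into $k$ random bins and then treats the bins as arbitrary independent variables. Combining it with ranks gives an explicit bound.

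**Lemma 2.** *Let $U_1,\dots,U_k$ be independent and uniform on $(-1,1)$. Every halfspace satisfies*
$$\mathrm{NS}_{1/k}(f)\le \tfrac1kE|U_1+\dots+U_k|\le(3k)^{-1/2}.$$

**Proof of Lemma 2:** Assign each feature independently to a uniformly random bin among $F_1,\dots,F_k$. Given the assignment, let $U_j$ be the rank of $f^{F_j}$. These ranks are independent. By Lemma 1, $k\,\mathrm{NS}_{1/k}(f)=E[f\sum_jU_j]$. ∎

For large $k$ the first bound is about $0.461\sqrt\delta$, whereas $\alpha_\delta\approx0.450\sqrt\delta$. The last step of the proof is tight when the bin sums are uniform. To reach (1), we must use the fact that a random bin is itself a sparse sum.

## 3 Theoretical Analysis of Noise Sensitivity

We use the classical formula
$$E|V|=\frac2\pi\int_0^\infty\frac{1-E\cos(tV)}{t^2}\,dt. \tag{5}$$
Define
$$Q(t)=\sum_iE\Big[\cos(t\xi_i)-1+\frac{t^2\xi_i^2}2\Big]\ge0,\qquad \tilde\eta=\sum_iE\frac{\xi_i^4}{1+\xi_i^2/4}.$$

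**Lemma 3.** *We have $\int_0^\infty e^{-t^2}Q(t)t^{-2}dt\ge\frac{\sqrt\pi}{96}\tilde\eta$. If $\delta\le1/6$, then*
$$G(T)\le\frac1{\sqrt\pi}-\frac{\tilde\eta}{48\sqrt\pi}+\delta.$$

**Proof of Lemma 3:** Let $J(b)=\int_0^\infty e^{-t^2}(\cos tb-1+t^2b^2/2)t^{-2}dt$. Then $J(0)=J'(0)=0$, and
$$J''(s)=\frac{\sqrt\pi}2\big(1-e^{-s^2/4}\big)\ge\frac{\sqrt\pi}8\frac{s^2}{1+b^2/4}\qquad\text{for }|s|\le|b|.$$
Integrating twice proves the first claim.

Next, $p_i=E(1-\cos t\xi_i)\le2\delta$, so $1-p_i\ge e^{-(1+3\delta)p_i}$. Since $\sum_ip_i=t^2/2-Q(t)$,
$$|Ee^{itT}|^2\ge\prod_i(1-p_i)^2\ge e^{-t^2}\big(1+2Q(t)-3\delta t^2\big).$$
Apply (5) to $T-T'$. ∎

### 3.1 The First-Order Bound

For $|\mu|<1$, let $I(\mu)=2\phi\big(\Phi^{-1}(\frac{1+\mu}2)\big)$.

**Theorem 4.** *For every product distribution, every $f$ with values in $[-1,1]$ and mean $\mu\in(-1,1)$, and every $\delta\in(0,1]$,*
$$G(M)\le I(\mu)\sqrt{\delta/\pi}+4\delta^{2/3}.$$

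**Proof of Theorem 4:** The claim is trivial for $\delta>1/6$. Otherwise take $\tau=\delta^{1/3}$. The mean central limit theorem (Goldstein, 2010) states that $|Eh(Y)-Eh(Z)|\le\sum_iE|X_i|^3$ for 1-Lipschitz $h$. By (3), for every $\theta$,
$$a\le E[f(Y-\theta)]+\theta\mu\le E|Z-\theta|+\theta\mu+2\tau/a.$$
The minimum of $E|Z-\theta|+\theta\mu$ is $I(\mu)$. Hence $a\le I(\mu)+\sqrt{2\tau}$, which also holds if $a=0$. Substitute this and Lemma 3 into (4). ∎

For fixed $\mu$, equal-weight Gaussian halfspaces attain the leading term as $n\to\infty$ and then $\delta\to0$. Thus they are asymptotically the least stable at every class balance.

### 3.2 The Exact Bound

**Theorem 5.** *There is an absolute constant $\delta_0>0$ such that, for every $0<\delta\le\delta_0$, every product distribution, and every $f$ with values in $[-1,1]$,*
$$G(M)<\alpha_\delta.$$
*Consequently, the supremum of $\mathrm{NS}_\delta(f)$ over all dimensions, product distributions, and halfspaces equals $\alpha_\delta$.*

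**Proof of Theorem 5:** See Appendix B. ∎

The proof compares two effects. The sum $Y$ is not exactly Gaussian, and this can increase $G(M)$ by $O(\kappa)$. The bin sum $T$ has the much larger parameter $\kappa/\delta$, and this decreases $G(M)$ by order $\kappa/\sqrt\delta$. Since $\kappa$ can be arbitrarily small, every other error must be bounded relative to the distance from the Gaussian case. A remainder depending only on $\delta$ would not suffice.

### 3.3 Large Noise Rates

**Theorem 6.** *For every $\delta\in(1/2,1)$, some halfspace over i.i.d. features has $\mathrm{NS}_\delta(f)>\alpha_\delta$.*

**Proof of Theorem 6:** Let $x_i=\pm1$ with probability $q/2$ each, and $x_i=0$ otherwise. The halfspace $f=\operatorname{sgn}(\sum_i2^{-i}x_i)$ outputs the first nonzero feature.

Consider the first $i$ with $(x_i,y_i)\ne(0,0)$. It lies in $F$ with probability $\delta(2-q)/(1+\delta-\delta q)$. In that case the outputs disagree with probability $1/2$, and otherwise they agree. Letting $n\to\infty$ and then $q\to0$ gives $\mathrm{NS}_\delta(f)\to\delta/(1+\delta)$.

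With $s=1-\delta$ and $A(s)=\arcsin(s)/s$, this limit exceeds $\alpha_\delta$ exactly when $(2-s)A(s)>\pi/2$. Equality holds at $s=1/2$. The left side is strictly decreasing on $(0,1/2]$, because $A\ge1$ and $0\le A'<1/4$ there. ∎

### 3.4 Ranking with Missing Features

Suppose a balanced $\pm1$ label has conditional mean $f(x)$, and only $(F,x_F)$ is observed. Given the label $\pm1$, the observation has density $1\pm M$ relative to its unconditional law. For any score $s$, antisymmetry gives
$$\mathrm{AUC}(s)-\tfrac12=\tfrac12E\big[(M-M')(1_{s>s'}-1_{s<s'})\big]\le G(M).$$
By Theorem 5, the AUC is below $\frac12+\alpha_\delta$ for $\delta\le\delta_0$, whatever the labeling rule. Majorities approach this value.

## 4 Sign Flips of Mean-Zero Inputs

Peres's Remark 3 concerns a second noise model. Let $x_i$ be independent real variables, and let the independent signs $\sigma_i$ equal $-1$ with probability $\epsilon\in(0,1/2]$. Define
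$$p_\epsilon=P\Big(\operatorname{sgn}\big(\textstyle\sum_iw_ix_i-t\big)\ne\operatorname{sgn}\big(\sum_i\sigma_iw_ix_i-t\big)\Big).$$
The following result also holds with Peres's convention $\operatorname{sgn}(0)=0$.

**Theorem 7.**

1. *If $Ex_i=0$ and $\|x_i\|\le B\,E|x_i|<\infty$ for all $i$, where $B\ge1$, then $p_\epsilon\le CB\sqrt\epsilon$ for all $n,w,t$.*
2. *There is a mean-zero law with finite moments of every order below two such that, for i.i.d. inputs with this law and unit weights, $\sup_{n,t}p_\epsilon=1$ for every $\epsilon$.*

**Proof of Theorem 7:** See Appendix C. ∎

## 5 Conclusion

At small noise rates, no choice of weights or independent features makes a halfspace more sensitive than the Gaussian limit. Under sign flips, mean zero is not a sufficient substitute for symmetry, although it is sufficient for i.i.d. inputs of finite variance.

We have not computed $\delta_0$, and our proof gives a small value. Theorem 6 rules out extending the range past $1/2$. We do not determine whether the halfspace bound holds on all of $(0,1/2]$, nor the worst case for $\delta>1/2$.

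## Appendix A: Gaussian Approximation Lemmas

In Lemmas 8–11, $X_j=X_j(x_j)$ are any centered functions of independent coordinates, with variances $v_j$ summing to one and $\kappa=\sum_jEX_j^4\le2^{-6}$. Thus $\sum_jv_j^2\le\kappa$ and $\sum_jE|X_j|^3\le\sqrt\kappa$.

Let $Y=\sum_jX_j$, $\chi_j(t)=Ee^{itX_j}$, $\chi=\prod_j\chi_j$, and
$$\psi(t)=\sum_j(1-|\chi_j(t)|^2)=2\sum_jE\sin^2\big(t(X_j-X_j')/2\big).$$
Then $|\chi|\le e^{-\psi/2}$, the even function $\sqrt\psi$ is subadditive, and
$$t^2-\kappa t^4/3\le\psi(t)\le t^2. \tag{6}$$

Let $N_\theta g=\sum_A\theta^{|A|}g_A$. This operator is self-adjoint. For $\theta\in[0,1]$, it averages $g$ after keeping each coordinate with probability $\theta$ and resampling it otherwise.

Put $W_s=e^{isY+s^2/2}$, $P_s=\prod_j(1+isX_j)$, and $S_s=(P_s-P_{-s})/(2i)$. For $0\le\rho<1$, let $\gamma_\rho(y)=2\Phi\big(\rho y/\sqrt{1-\rho^2}\big)-1$. Fourier inversion gives the first formula below, and the second is a definition:
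$$\gamma_\rho(Y)=\frac2\pi\int_0^\infty e^{-t^2/2}\operatorname{Im}W_{\rho t}\,\frac{dt}t,\qquad \Gamma_\zeta=\frac2\pi\int_0^\infty e^{-t^2/2}S_{\zeta t}\,\frac{dt}t.$$
Here $\Gamma_\zeta$ is an odd polynomial in $\zeta\in\mathbb C$. It has mean zero, level-one part $\beta\zeta Y$, and satisfies $N_\theta\Gamma_\zeta=\Gamma_{\theta\zeta}$. Set $D_\rho=\gamma_\rho(Y)-\Gamma_\rho$.

**Lemma 8.** *For real $s$ and complex $t$, let $\Psi(t,s)=E[e^{isY}P_{-t}]$ and $R=|s|+|t|$. If $\kappa(1+R)^6\le1$, then*
$$\Psi_+(t,s):=\tfrac12\big(\Psi(t,s)+\Psi(-t,-s)\big)=e^{ts-s^2/2}\big(1+O(\kappa s^2R^2(1+s^2))\big).$$

**Proof of Lemma 8:** We have $\Psi=\prod_j(1+z_j)$, where $|z_j|\le v_j|s|R\le1/2$ and
$$z_j=v_j(ts-s^2/2)+iEX_j^3\,(ts^2/2-s^3/6)+O(EX_j^4|s|^3R).$$
Hence $\Psi=\exp\big(ts-s^2/2+\omega+O(\kappa s^2R^2)\big)$, where the cubic term satisfies $|\omega|\le\sqrt\kappa s^2R\le1$. This term changes sign under $(t,s)\mapsto(-t,-s)$, so it contributes only $O(|\omega|^2)$ to the average. ∎

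**Lemma 9.** *If $h$ is even and Lipschitz, and $h'$ has total variation $V$, then $|Eh(Y)-Eh(Z)|\le CV\kappa$.*

**Proof of Lemma 9:** We have $h(y)=h(0)+\frac12\int(|y-b|-|b|)\,dh'(b)$, and the measure $dh'$ is symmetric. By (5), it suffices to show
$$\int_0^\infty|\operatorname{Re}\chi(t)-e^{-t^2/2}|\,t^{-2}dt\le C\kappa.$$

Let $L=\kappa^{-1/2}$. Lemma 8 handles the range $\kappa(1+t)^6\le1$. For the other $t\le L$, we have $t\ge1$, and (6) bounds the absolute difference by $2e^{-t^2/4}\le2\kappa(1+t)^6e^{-t^2/4}$.

For $t>L$ we use a subadditivity argument in the manner of Halász (1977). On any closed interval of length $L$, let $t_0$ minimize $\psi$. On that interval,
$$\psi(t)\ge\psi(t-t_0)/4\ge(t-t_0)^2/8.$$
So the integral of $|\chi|$ over the interval is at most $C$. Summing gives $\int_L^\infty|\chi|t^{-2}dt\le C\sum_{j\ge1}(jL)^{-2}\le C\kappa$. The Gaussian tail obeys the same bound. ∎

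**Lemma 10.** *Let $0\le\rho\le1/\sqrt2$.*

1. *We have $\|D_\rho\|\le C\rho^2\sqrt\kappa$. If $\rho\le1/4$, also $\|N_2D_\rho\|\le C\rho^2\sqrt\kappa$.*
2. *If $\zeta\in\mathbb C$, $|\zeta|\le1$, and $|\zeta|\rho\le1/2$, then $|E[\Gamma_\zeta D_\rho]|\le C\kappa$.*

**Proof of Lemma 10:** For $\theta\in\{1,2\}$ and real $s$, independence gives
$$\|N_\theta P_s\|^2=\prod_j(1+\theta^2s^2v_j),\qquad \|N_\theta W_s\|^2=e^{s^2}\prod_j\big(1+(\theta^2-1)(1-|\chi_j(s)|^2)\big),$$
$$\operatorname{Re}\langle N_\theta W_s,N_\theta P_s\rangle=e^{s^2/2}\Psi_+(\theta^2s,s).$$
If $\kappa(1+5|s|)^6\le1$, all three equal $e^{\theta^2s^2}(1+O(\kappa s^4(1+s^2)))$, by (6) and Lemma 8. Therefore
$$\|N_\theta(W_s-P_s)\|^2\le C\kappa s^4(1+s^2)e^{\theta^2s^2}.$$
For the remaining $s$, we have $|s|\ge1/5$ and $\kappa s^6\ge c$. The same bound then holds because both squared norms are at most $e^{\theta^2s^2}$. Put $s=\rho t$ and integrate the norms against $e^{-t^2/2}dt/t$. Since $\theta^2\rho^2\le1/2$, this proves part 1.

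For part 2, let $H(t,s)=E[S_t\operatorname{Im}(W_s-P_s)]$. Expanding shows that $H$ is the odd part, in $t$, of
$$e^{s^2/2}\Psi_+(t,s)-\prod_j(1+tsv_j).$$
If $\kappa(1+R)^6\le1$, both terms equal $e^{ts}(1+O(\kappa s^2R^2(1+s^2)))$. For all $t,s$, the $j$th factor of $\Psi$ is within $|ts|v_j$ of $\chi_j(s)$, which gives $|H|\le2|ts|e^{|ts|+s^2/2}$. Together these imply
$$|H(t,s)|\le C\kappa|s|(1+R)^7e^{|ts|+s^2/2}.$$
Since $H(0,s)=0$, the Schwarz lemma on $|t|\le1$ yields, for all $t,s$,
$$|H(t,s)|\le C\kappa|ts|(1+R)^7e^{|ts|+|s|+s^2/2}.$$
Finally,
$$E[\Gamma_\zeta D_\rho]=\frac4{\pi^2}\int_0^\infty\!\!\int_0^\infty e^{-(t^2+s^2)/2}H(\zeta t,\rho s)\,\frac{dt\,ds}{ts}.$$
The integrand is bounded by $C\kappa(1+t+s)^7e^{-t^2/2-s^2/4+ts/2+s}$, which is integrable. ∎

The next lemma concerns functions that correlate almost optimally with a linear form. Statements of this kind on the cube appear in Matulef et al. (2010). We need a bound that is linear in the deficit, and smoothing provides it.

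**Lemma 11.** *Let $|f|\le1$, $w=|f-\operatorname{sgn}Y|$, and $\Delta_0=E[w\min(|Y|,1)]$. Then*
$$\|N_{1/2}(f-\Gamma_1)\|^2\le C(\Delta_0+\kappa).$$

**Proof of Lemma 11:** Write
$$N_{1/2}(f-\Gamma_1)=N_{1/2}(f-\operatorname{sgn}Y)+\big(N_{1/2}\operatorname{sgn}Y-\gamma_{1/2}(Y)\big)+D_{1/2}.$$
Lemma 10 bounds the last term.

For the first term, let $x^*$ keep each coordinate of $x$ with probability $1/4$, and put $Y^*=Y(x^*)$. Given $x$, the characteristic function of $Y^*$ has modulus at most $\prod_j(\frac14+\frac34|\chi_j|)\le e^{-3\psi/8}$. Esseen's inequality (Petrov, 1975, Chapter III) states that
$$\sup_yP(|V-y|\le1/L)\le\frac CL\int_{-L}^L|Ee^{itV}|\,dt.$$
Taking $L=\kappa^{-1/2}$ and using (6), we get $P(|Y^*|\le b\mid x)\le C(b+\sqrt\kappa)$. The same bound holds for $P(|Y|\le b)$. The pair $(x,x^*)$ is exchangeable and $w\le2$, so
$$\begin{aligned}
\|N_{1/2}(f-\operatorname{sgn}Y)\|^2&\le E[w(x)w(x^*)]\le4E\big[w\,P(|Y^*|\le|Y|\mid x)\big]\\
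&\le C\Delta_0+C\sqrt\kappa\,P(|Y|\le\sqrt\kappa)\le C(\Delta_0+\kappa).
\end{aligned}$$

For the second term, keep each coordinate with probability $1/2$. Given $x$, the resulting sum has independent summands, mean $Y/2$, and variance $v=\frac12+\frac14\sum_jX_j^2\ge\frac12$. The central fourth moments of the summands total at most $8(\sum_jX_j^4+\kappa)$. The Berry–Esseen theorem and Cauchy–Schwarz give
$$\Big|N_{1/2}\operatorname{sgn}Y-\Big(2\Phi\Big(\frac Y{2\sqrt v}\Big)-1\Big)\Big|\le C\Big(\sum_jX_j^4+\kappa\Big)^{1/2}.$$
Replacing $v$ by $3/4$ produces $\gamma_{1/2}(Y)$ and costs at most $C|\sum_jX_j^2-1|$. Both errors have second moment at most $C\kappa$. ∎

The last lemma is specific to the bin sum $T$ of Section 2.2. It shows that the fourth-moment effect outweighs skewness.

**Lemma 12.** *Let $\Lambda(y)=E|y+Z|$. If $\eta\le2^{-6}$, then*
$$E\Lambda(T)\le E\Lambda(Z)-c\tilde\eta+C(\delta\eta+\eta^2).$$

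**Proof of Lemma 12:** Put $m_3=\sum_jE|\xi_j|^3\le\sqrt\eta$. We have $|Ee^{it\xi_j}-1|\le t^2v_j/2$ and $\sum_jv_j^2\le\kappa=\delta\eta$. For $t\ge0$ with $\eta(1+t)^6\le1$, taking logarithms gives
$$Ee^{itT}=\exp\big(-t^2/2+Q(t)+iB(t)+O(\delta\eta t^4)\big),$$
where $B(t)=\sum_jE[\sin t\xi_j-t\xi_j]$. Here $|B|\le m_3t^3/6$ and $Q\le\eta t^4/24$. Since $e^Q\cos B\ge(1+Q)(1-B^2/2)$,
$$E\cos tT\ge e^{-t^2/2}\big(1+Q(t)-m_3^2t^6/72\big)-C(\delta\eta+\eta^2)t^4(1+t)^8.$$
This also holds when $\eta(1+t)^6>1$. There $t\ge1$ and $Q\le t^2/2$, so the right side is at most $-1$ for large $C$.

Apply (5) to $T+Z$. By Lemma 3 and $\int_0^\infty t^4e^{-t^2}dt=3\sqrt\pi/8$,
$$E\Lambda(T)-E\Lambda(Z)\le-\frac2{\sqrt\pi}\Big(\frac{\tilde\eta}{96}-\frac{m_3^2}{192}\Big)+C(\delta\eta+\eta^2).$$
Finally, Cauchy–Schwarz gives $m_3^2\le\tilde\eta\sum_jE[\xi_j^2(1+\xi_j^2/4)]=\tilde\eta(1+\eta/4)$. ∎

## Appendix B: Proof of Theorem 5

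The statement about halfspaces follows from the inequality, Lemma 1, and (1). To prove the inequality, suppose that $G(M)\ge\alpha_\delta$.

Use Section 2.2 with $\tau=Kr$. We first choose a large absolute constant $K\ge20$, and then take $\delta$ small. The constants $c,C$ do not depend on $K$. We write $o(1)$ for a quantity that tends to zero as $\delta\to0$ with $K$ fixed, uniformly in $f$ and the product space.

**Step 1: the truncated part.** If $a\le1/2$, then (4) and Lemma 3 give $G(M)/r\le0.283+2/K+o(1)<\sqrt2/\pi$, contradicting (1). Hence $a>1/2$, and
$$|X_i|\le4Kr,\qquad\kappa\le16K^2\delta,\qquad\tilde\eta\ge\eta/(5K^2).$$
In particular, Lemmas 8–11 apply to the $X_i$. With $w,\Delta_0$ as in Lemma 11, define
$$d=f-\Gamma_1,\qquad\Delta=E[w|Y|]=E|Y|-E[fY],\qquad\mathcal E=\Delta_0+\eta/K^2>0.$$
Since $\kappa=\delta\eta$, we have $\kappa=o(1)r\mathcal E$. Lemma 11 and (2) give
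$$\|N_{1/2}d\|^2\le C\mathcal E,\qquad\sum_i\|f_i-\beta X_i\|^2\le C\mathcal E,\qquad\|(d_{\ge2})^F\|^2\le C\delta^2\mathcal E. \tag{7}$$
Distinguishing whether or not $|\beta X_i|\le|f_i|/2$ shows that
$$|f_i|1_{|f_i|>\tau}\le4(f_i-\beta X_i)^2/\tau+16X_i^4/\tau^3.$$
Summing expectations yields
$$\delta\lambda\le Cr\mathcal E/K,\qquad\tau\lambda\le C\mathcal E. \tag{8}$$

**Step 2: closeness to the Gaussian case.** Lemma 9 gives $E[fY]=\beta-\Delta+O(\kappa)$. Combine this with (3), (4), (8), and Lemma 3:
$$G(M)/r\le\sqrt2/\pi-c(\Delta+\eta/K^2)+C\mathcal E/K+C(r+\kappa).$$
Since $\Delta_0\le\Delta$, a large enough $K$ absorbs the term $C\mathcal E/K$. Our supposition then forces $\Delta+\eta/K^2\le Cr$.

In particular $\eta\le2^{-6}$, so Appendix A also applies to the $\xi_i$. We write $\Gamma^\xi,D^\xi$ for the objects built from them.

By (3) and (8), $|a-\beta|\le C(\Delta+\eta)=o(1)$. Hölder's inequality and $EY^4\le3+\kappa$ give
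$$\Delta\le\Delta_0+\big(E[w1_{|Y|>1}]\big)^{3/4}(2EY^4)^{1/4}\le C\Delta_0^{3/4}.$$
Thus $\Delta^2\le Cr^{2/3}\Delta_0$, and
$$(a-\beta)^2+\eta^2=o(1)\mathcal E. \tag{9}$$

**Step 3: replacing the rank.** From the product defining $P_s$, we have
$$(\Gamma_1)^F=\Gamma_r^\xi,\qquad E[\Gamma_\zeta^\xi\mid x]=\Gamma_{r\zeta}. \tag{10}$$
Consequently,
$$(f_{\ge2})^F=\Gamma_r^\xi-\beta rT+(d_{\ge2})^F. \tag{11}$$
Define the remainder
$$\mathcal R=\widetilde M-\gamma_r(T)=-D_r^\xi+r(a-\beta)T+(d_{\ge2})^F.$$
Lemma 10, (7), and (9) show that $\|\mathcal R\|^2=o(1)\delta\mathcal E$.

Let $u=2\Phi-1=\gamma_{1/\sqrt2}$ and $\vartheta(y)=\int_0^y\gamma_r(s)u'(s)\,ds$. Define $\Theta$ on $(-1,1)$ by $\Theta(u(y))=\vartheta(y)$. With $r_1=r/\sqrt{1-\delta}\le1$,
$$\Theta'(u(y))=\gamma_r(y),\qquad\Theta''(u(y))=r_1\phi(r_1y)/\phi(y)\ge r.$$
Let $U$ be the rank of $\widetilde M$, and put $e=U-u(T)$. Strong convexity gives
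$$\gamma_r(T)e\le\Theta(U)-\vartheta(T)-re^2/2.$$
Also $\mathcal Re\le\mathcal R^2/(2r)+re^2/2$, and $U$ has the law of $u(Z)$. Hence
$$G(\widetilde M)=E[\widetilde MU]\le E[\widetilde Mu(T)]+E\vartheta(Z)-E\vartheta(T)+o(1)r\mathcal E. \tag{12}$$

**Step 4: the higher levels.** Put $\rho=r/\sqrt2$. We bound $E[(f_{\ge2})^Fu(T)]$ by splitting $u(T)=\Gamma^\xi_{1/\sqrt2}+D^\xi_{1/\sqrt2}$.

The odd polynomial $\zeta\mapsto E[\Gamma^\xi_\zeta D^\xi_{1/\sqrt2}]$ is bounded by $C\eta$ on $|\zeta|\le1/2$, by Lemma 10. By Cauchy's estimates, removing its linear term leaves $O(r^3\eta)$ at $\zeta=r$. Using (7), (11), and Lemma 10 again,
$$\big|E[(f_{\ge2})^FD^\xi_{1/\sqrt2}]\big|\le Cr^3\eta+C\delta\sqrt{\mathcal E\eta}=o(1)r\mathcal E.$$

For the other part, (10) and (3) give
$$E[(f_{\ge2})^F\Gamma^\xi_{1/\sqrt2}]=E[f\Gamma_\rho]-\beta\rho E[fY]\le E[f\Gamma_\rho]-ra\,E[Zu(Z)],$$
where we used $\beta\rho=r/\sqrt\pi=rE[Zu(Z)]$. Next,
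$$E[f\Gamma_\rho]=E|\gamma_\rho(Y)|-E[w|\gamma_\rho(Y)|]-E[\Gamma_1D_\rho]-E[dD_\rho].$$
We estimate the four terms in order.

- Sheppard's formula gives $E|\gamma_\rho(Z)|=\frac2\pi\arcsin\rho=\alpha_\delta$. By Lemma 9, $E|\gamma_\rho(Y)|\le\alpha_\delta+C\kappa$.
- Since $|\gamma_\rho(y)|\ge cr\min(|y|,1)$, we have $E[w|\gamma_\rho(Y)|]\ge cr\Delta_0$.
- Lemma 10 gives $|E[\Gamma_1D_\rho]|\le C\kappa$.
- By (7) and Lemma 10, $|E[dD_\rho]|\le\|N_{1/2}d\|\,\|N_2D_\rho\|\le C\delta\sqrt{\mathcal E\kappa}$.

With $h(y)=ra\,y\,u(y)-\vartheta(y)$, inequality (12) becomes
$$G(\widetilde M)\le\alpha_\delta-cr\Delta_0+Eh(T)-Eh(Z)+o(1)r\mathcal E. \tag{13}$$

**Step 5: the effect of sparsity.** Since $\Lambda'=u$, the even function $h_1=h-\beta r\Lambda$ satisfies
$$h_1'(y)=r(a-\beta)(yu(y))'+(\beta ry-\gamma_r(y))u'(y).$$
We have $|\gamma_r'(y)-\beta r|\le Cr^3(1+y^2)$. So the total variation of $h_1'$ is at most $Cr|a-\beta|+Cr^3=o(1)r$. Apply Lemma 9 to $h_1$ and Lemma 12 to $\Lambda$. With (9), this gives
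$$Eh(T)-Eh(Z)\le-cr\eta/K^2+o(1)r\mathcal E.$$
Combining this with (4), (8), and (13),
$$G(M)\le\alpha_\delta-\big(c-C/K-o(1)\big)r\mathcal E.$$
For large $K$ and then small $\delta$, the bracket is positive. Since $\mathcal E>0$, this contradicts $G(M)\ge\alpha_\delta$. ∎

## Appendix C: Proof of Theorem 7

**Part 1.** Absorb the weights into the $x_i$. For any partial sum $V=\sum_{i\in A}x_i$, symmetrization, Jensen's inequality, and Khintchine's inequality give
$$E|V|\ge c\Big(\sum_{i\in A}(E|x_i|)^2\Big)^{1/2}\ge c\|V\|/B.$$
Since $EV_+=EV_-=E|V|/2$, Cauchy–Schwarz shows that $P(V\ge0)$ and $P(V\le0)$ are both at least $c/B^2$. Therefore
$$P(|V-V'|\ge s)\ge cB^{-2}P(|V|\ge s),\qquad s>0. \tag{14}$$

Following Peres, form $k=\lfloor1/\epsilon\rfloor$ disjoint bins, placing each index independently in each given bin with probability $\epsilon$. Let $V_j$ be the bin sums and $S=\sum_ix_i$. Flipping bin $j$ changes the sign only if $V_j\ne0$ and $|S-V_j-t|\le|V_j|$.

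Condition on the bins, and put $m(s)=\sum_jP(|V_j|\ge s)$. The Kolmogorov–Rogozin inequality, in Esseen's form (Petrov, 1975, Chapter III), states that for independent variables $V_l$,
$$\sup_yP\Big(\Big|\sum_lV_l-y\Big|\le s\Big)\le C\Big(\sum_lP(|V_l-V_l'|\ge s)\Big)^{-1/2}.$$
With (14), this gives $P(|S-V_j-t|\le s)\le CB\,m(s)^{-1/2}$. Indeed, omitting bin $j$ reduces $m(s)$ by at most one, and the bound is trivial when $m(s)\le2$.

Let $\nu$ be the sum of the laws of the $|V_j|$, restricted to $(0,\infty)$. Then $m(s)=\nu([s,\infty))\le k$, so $\int m^{-1/2}d\nu\le2\sqrt k$. Since $V_j$ is independent of $S-V_j$, averaging over $j$ and the bins gives $p_\epsilon\le CB/\sqrt k\le CB\sqrt\epsilon$.

**Part 2.** Put $A_k=2^{k!}$. For $k\ge3$, let $V=A_k$ with probability $q_k=k^3A_{k-1}^2/A_k^2$, and otherwise let $V=0$. We have $\sum_kq_k<1$ and $EV^p<\infty$ for all $0<p<2$. Let the inputs be $x_i=EV-V_i$, where the $V_i$ are independent copies of $V$.

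Take $n=\lceil1/(kq_k)\rceil$ and let $k\to\infty$. With probability tending to one, every $x_i$ equals $\tilde x_i=EV-V_i1_{V_i<A_k}$. These truncated variables have mean $\mu_k\ge q_kA_k$. For large $k$, they satisfy $|\tilde x_i|\le A_{k-1}$, and
$$\sqrt n\,A_{k-1}\le n\mu_k/k.$$
Chebyshev's inequality now gives, in probability,
$$\frac{\sum_ix_i}{n\mu_k}\to1,\qquad\frac{\sum_i\sigma_ix_i}{n\mu_k}\to1-2\epsilon.$$
The threshold $t=(1-\epsilon)n\mu_k$ therefore gives $p_\epsilon\to1$. ∎

## References

I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90:5–43, 1999.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294, 2010.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38:1672–1689, 2010.

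S. Gopi. Stability of linear threshold functions. Manuscript, 2013.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8:197–211, 1977.

A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37:1777–1805, 2008.

P. Kamath, R. Kumar, and P. Manurangsi. When majority fails: Tight bounds for correlation distillation conjectures. arXiv:2604.06590, 2026.

A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *J. Comput. Syst. Sci.*, 68:808–840, 2004.

K. Matulef, R. O'Donnell, R. Rubinfeld, and R. Servedio. Testing halfspaces. *SIAM J. Comput.*, 39:2004–2047, 2010.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

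R. O'Donnell and J. Wright. A new point of NP-hardness for Unique Games. In *STOC*, pages 289–306, 2012.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
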